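# When Colors Make Clustering No Harder: A Black-Box Reduction, the Price of Independence, and Color-Coupled Algorithms in Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Clustering (CC) can now be approximated within a factor below $4/3$. For Chromatic Correlation Clustering (CCC), where edges and clusters carry colors, the best published factor is $1.64$. The extra difficulty has been attributed to neutral edges, which lie inside a cluster of the wrong color. We show that neutral edges scattered through large clusters are harmless.

We make three contributions. First, we round the chromatic cluster LP within $4/3+\varepsilon$, up to a term that counts pairs covered in two colors at once. Second, we prove that every rounding that fixes vertex colors from their LP marginals loses a factor of at least $\frac43+\frac{L-1}{L}\cdot\frac1{12}$ with $L$ colors. This staircase is exact on line graphs and arises without neutral edges. Third, and mainly, we reduce CCC to CC as a black box. Any $\alpha$-approximation for CC yields a solution of cost at most $(\alpha+\varepsilon)\,\mathrm{cost}(\mathcal C^*)+\mathrm{poly}(1/\varepsilon)\,\mathrm{def}(\mathcal C^*)$ for every colored clustering $\mathcal C^*$. Here the defect measures how far the color of each cluster is from dominating its subsets. In particular, we get a factor below $4/3$, up to an additive $O(n\log(nL))$, against any clustering with independent noise inside its clusters and arbitrary edges between them.

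We do not remove the defect term, so we do not improve the worst-case ratio for CCC.

## 1 Introduction

In Correlation Clustering [2], every pair of vertices is labeled similar or dissimilar, and one seeks a partition that contradicts as few labels as possible. The cluster LP [10] has led to the ratios $1.485+\varepsilon$ [10] and $1.3865+\varepsilon$ [11]. Azizeddin and Kipouridis [12] recently showed that its integrality gap is exactly $4/3$, and obtained the ratio $4/3-10^{-63}$.

In Chromatic Correlation Clustering [3], each similar pair has one of $L$ colors and is satisfied only inside a cluster of that color. Progress on CCC has come from reopening a CC analysis and adding cases for the colors. The best published ratio, $18/11+\varepsilon$ [9], was obtained in this way.

Shihab, Akter and Sharma [1] ask why CCC lags behind. They propose that neutral edges force a penalty on color-independent algorithms, that this penalty grows like $(L-1)/L$, and that coupling the colors removes it. This leads to a question that does not depend on any one relaxation:

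> *Can an arbitrary algorithm for CC be made to handle colors with no loss in its ratio, and what stands in the way?*

First, we isolate an obstacle (Section 4). The *interference* of a fractional solution measures how often a pair is placed together in two different colors. When it is small, we can erase the colors, cluster by any method, and restore the colors almost for free.

Second, we show that a staircase of the proposed shape exists for the cluster LP (Sections 5 and 6). Color-independent rounding loses at least
$$\frac43+\frac{L-1}{L}\cdot\frac1{12},$$
even if it solves each color class optimally.

Third, we give the reduction (Section 7). Interference is not convex, but a family of linear matrix inequalities coupling the colors bounds it. Write $A^c_K$ for the adjacency matrix of color $c$ on a set $K$, and $J$ for the all-ones matrix. Write $M\sqsupseteq M'$ if $M-M'$ is the sum of a positive semidefinite matrix and an entrywise nonnegative one.

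**Definition 1.1 (Defect).** Let $\beta\in(0,1]$. The defect of a cluster $K$ of color $c$ is the least trace of a nonnegative diagonal matrix $D$ such that
$$A^c_K-A^{c'}_K\ \sqsupseteq\ \beta\,(J-D)\qquad\text{for all colors }c'\ne c .$$
We write $\mathrm{def}_\beta(\mathcal C)$ for the sum over the clusters of $\mathcal C$.

Testing against indicator vectors shows what a small defect means: the color of a cluster outnumbers each rival color in every large subset of that cluster.

**Theorem 1.2 (Main theorem).** *Suppose CC has an algorithm with expected approximation ratio $\alpha\le3$. Given $\varepsilon,\beta\in(0,1]$ and a CCC instance with any number of colors, one can find a colored clustering $\mathcal C$ such that, for every colored clustering $\mathcal C^*$,*
$$\mathbb E\,\mathrm{cost}(\mathcal C)\le(\alpha+\varepsilon)\,\mathrm{cost}(\mathcal C^*)+O(\varepsilon^{-26})\,\mathrm{def}_\beta(\mathcal C^*).$$
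*The reduction takes time $\mathrm{poly}(n,L,1/\varepsilon,1/\beta)$ and uses the CC algorithm as a black box.*

The defect does not depend on the pairs between clusters. It equals $n$ when the clusters are monochromatic cliques. It is also negligible when a constant fraction of the pairs in large clusters are corrupted at random (Section 8). In that case neutral edges may account for most of the cost of $\mathcal C^*$, and the ratio of CC still carries over.

## 2 Related Work

The standard LP and pivoting give the ratios $4$ [4], $3$ [5], $2.5$ [6] and $2.15$ [7] for CCC. The chromatic cluster LP gives $2+\varepsilon$ [8] and $18/11+\varepsilon$ [9].

Two earlier results are closest to our reduction. Anava, Avigdor-Elgrabli and Gamzu [4] reduce CCC to CC by keeping the dominant color at each vertex, which loses a constant factor. Klodt et al. [5] show that one particular algorithm, Pivot, keeps its ratio when it ignores the colors. Theorem 1.2 applies to every algorithm and loses only $\varepsilon$ in the ratio, at the price of the additive term.

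From [1] we take the question, the shape of the staircase, and the suggestion that pairs split between two colors are a source of trouble. We use none of its theorems, and our definition of interference differs from the one there. The coupling inequality $\sum_c x^c_{uv}\ge L-1$ of [1] already follows from the constraints $x^c_{uv}\ge x^c_u$ and $\sum_c x^c_u=L-1$, so a different coupling is needed.

Our lower bound builds on the line-graph gap instance of Cao et al. [10]. Removing fractional edge weights by a blow-up is due to Chawla et al. [13]. Noisy CC was studied by Mathieu and Schudy [14]. In their model the errors between clusters also occur at random locations, while ours may be arbitrary.

## 3 Preliminaries

### 3.1 Chromatic Correlation Clustering

An instance consists of a set $V$ of $n$ vertices, a set $\mathcal L$ of $L\ge2$ colors, and a labeling $\varphi:\binom V2\to\mathcal L\cup\{\gamma\}$. Pairs with a label in $\mathcal L$ are *edges*, and $E$ is the set of edges.

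A *colored clustering* is a partition of $V$ with a color for each part. An edge is *satisfied* if it lies in a cluster of its own color, and *neutral* if it lies in a cluster of another color. The cost is the number of unsatisfied edges plus the number of $\gamma$-pairs inside clusters. CC is the same problem with one color.

Cost zero is possible exactly when each component of $(V,E)$ is a monochromatic clique. This is easy to test, and we exclude it from now on.

### 3.2 Relaxations

A *cover*, that is, a solution of the chromatic cluster LP [8, 9], assigns weights $z_{S,c}\ge0$ to colored sets so that each vertex is covered with total weight one. Put $Y^c=\sum_S z_{S,c}\mathbf 1_S\mathbf 1_S^{\top}$, and put $y_e=Y^{\varphi(e)}_{uv}$ for an edge $e=uv$. The objective is
$$\mathrm{LP}(z)=\sum_{e\in E}(1-y_e)+\sum_{\varphi(uv)=\gamma}\ \sum_cY^c_{uv}.$$

Every cover has $\mathrm{LP}(z)\ge1$. Indeed, there are edges $uv,vw$ of one of two kinds. Either they have different colors, and then $y_{uv}+y_{vw}\le1$. Or they share a color $c\ne\varphi(uw)$, and then $uw$ pays at least $Y^c_{uw}\ge y_{uv}+y_{vw}-1$.

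Most of our arguments need only a weaker object. A *vector solution* is a family $Y=(Y^c)_{c\in\mathcal L}$ of positive semidefinite $V\times V$ matrices with
$$0\le Y^c_{uv}\le Y^c_{uu},\qquad \sum_cY^c_{uu}\le1 .$$
We define $y_e$ as above and put $\mathrm{val}(Y)=\sum_{e\in E}(1-y_e)$. Every cover, and hence every colored clustering, gives a vector solution.

### 3.3 Results for Uncolored Clustering

**Theorem 3.1 ([12, Theorems 1.1 and 1.3]).** *For CC, the following hold in expected polynomial time.*

1. *An explicitly given cover $z$ can be rounded to a clustering of expected cost at most $\frac43\mathrm{LP}(z)$.*
2. *One can find a clustering of expected cost at most $\frac43-10^{-63}$ times the optimum.*

The first part is used only in Theorem 4.6. The second only supplies a value of $\alpha$.

## 4 The Interference Decomposition

### 4.1 The Interference Measure

**Definition 4.1 (Interference).** For a vector solution $Y$ and $K\subseteq V$, let
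$$I_K(Y)=\sum_{u,v\in K}\ \sum_{c\ne c'}Y^c_{uv}Y^{c'}_{uv},\qquad I(Y)=I_V(Y).$$
Both sums are over ordered pairs, and the terms with $u=v$ are included.

An integral solution has no interference, however many neutral edges it has.

Throughout this section we fix $Y$, a number $\tau\in(0,1)$, and a set $F\subseteq E$ such that
$$y_e\ge\tau\ \text{ for } e\in F,\qquad y_e\le\tfrac12\ \text{ for } e\in R:=E\setminus F. \tag{1}$$

**Lemma 4.2 (Two-colored paths).** *Let $|K|=k$, and let $d_c(u)$ be the number of $F$-edges of color $c$ from $u$ into $K$. Then*
$$\sum_{u\in K}\sum_{c\ne c'}d_c(u)\,d_{c'}(u)\le\tau^{-2}k^2\sqrt{I_K(Y)} .$$

*Proof.* Write $Y^c_{uv}=\langle a^c_u,a^c_v\rangle$, and let $s^c=\sum_{v\in K}a^c_v$. The entries of $Y^c$ are nonnegative, so $\langle a^c_u,s^c\rangle\ge\tau d_c(u)$. Also,
$$\sum_c\|s^c\|^2=\sum_{u,v\in K}\sum_cY^c_{uv}\le k^2 .$$
Put $T^{cc'}=\sum_{u\in K}a^c_u\otimes a^{c'}_u$, so that $\sum_{c\ne c'}\|T^{cc'}\|^2=I_K(Y)$. By Cauchy–Schwarz,
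$$\tau^2\sum_{u\in K}\sum_{c\ne c'}d_c(u)d_{c'}(u)\le\sum_{c\ne c'}\langle T^{cc'},s^c\otimes s^{c'}\rangle\le\sqrt{I_K(Y)}\,\sum_c\|s^c\|^2 .\qquad\square$$

### 4.2 Restoring the Colors

For $K\subseteq V$, let $w(K)$ be the number of $\gamma$-pairs in $K$ plus the sum of $1-y_e$ over the edges in $K$. A vertex coloring *loses* an edge unless it gives both endpoints the color of that edge.

**Lemma 4.3 (Recoloring).** *Let $\eta\in(0,1)$ and $\Lambda=72^3\eta^{-6}\tau^{-10}$. For every $K\subseteq V$ one can find in polynomial time a coloring of $K$ that loses at most $\eta\,w(K)+\Lambda\,I_K(Y)$ of the $F$-edges inside $K$.*

*Proof.* We may assume $k=|K|\ge2$. Write $w=w(K)$ and $I=I_K(Y)$, and put $\theta=\eta\tau/18$.

Call $u\in K$ *mixed* if its $F$-edges inside $K$ have at least two colors. Let $m$ be the number of mixed vertices. A mixed vertex $u$ has $Y^c_{uu}\ge\tau$ for two colors, and hence $Y^c_{uu}\le1-\tau$ for every color. Each pair in $K$ that meets a mixed vertex therefore contributes at least $\tau$ to $w$. There are at least $m(k-1)/2\ge mk/4$ such pairs, so
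$$mk\le 4w/\tau. \tag{2}$$

**Case 1: $m\ge\theta k$.** Give each $u$ a color maximizing $d_c(u)$. Let $d(u)=\sum_cd_c(u)$ and $r(u)=d(u)-\max_cd_c(u)$. At most $\sum_ur(u)$ edges are lost. Moreover,
$$r(u)^2\le d(u)\,r(u)\le d(u)^2-\sum_cd_c(u)^2=\sum_{c\ne c'}d_c(u)d_{c'}(u).$$
By Cauchy–Schwarz and Lemma 4.2, for any $\zeta>0$,
$$\sum_ur(u)\le\tau^{-1}k^{3/2}I^{1/4}=(\zeta k^2)^{3/4}\Big(\frac{I}{\zeta^3\tau^4}\Big)^{1/4}\le\zeta k^2+\frac I{\zeta^3\tau^4}.$$
By (2), $k^2\le4w/(\tau\theta)$. Taking $\zeta=\eta\tau\theta/4=\eta^2\tau^2/72$ gives the claim.

**Case 2: $m<\theta k$.** Give each non-mixed vertex the color of its $F$-edges in $K$, or any color if it has none. Let $c$ be the most frequent color so assigned, and give it to all mixed vertices. Let $B$ be the set of vertices whose color is not $c$.

Each vertex of $B$ differs in color from at least $(k-m)/2\ge k/4$ non-mixed vertices. So there are at least $|B|k/8$ pairs of non-mixed vertices with different colors. None of these pairs is in $F$, so by (1) each contributes at least $1/2$ to $w$. Hence $|B|k\le16w$.

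A lost edge joins a mixed vertex either to another mixed vertex or to $B$. By (2), the number of lost edges is at most
$$\frac{m^2}2+m|B|\le\theta\Big(\frac{mk}2+|B|k\Big)\le\theta\Big(\frac2\tau+16\Big)w\le\eta w.\qquad\square$$

For an uncolored partition $P$ of $V$, define
$$h(P)=\#\{F\text{-edges cut by }P\}+\#\{\gamma\text{-pairs inside parts of }P\}+\tfrac12|R| .$$
This is the CC objective when each edge of $R$ is half positive and half negative.

**Proposition 4.4 (Transfer).** *From any partition $P$ one can compute in polynomial time a colored clustering of cost at most*
$$(1+\eta)\big(h(P)+\tfrac12|R|\big)+\eta\,\mathrm{val}(Y)+\Lambda\,I(Y).$$

*Proof.* Color each part by Lemma 4.3 and split it into its color classes. Splitting puts no new $\gamma$-pair inside a cluster. Even if all of $R$ is unsatisfied, the cost is at most $h(P)+|R|/2$ plus the number of $F$-edges lost inside parts. Finally, $\sum_{K\in P}w(K)\le h(P)+\mathrm{val}(Y)$ and $\sum_{K\in P}I_K(Y)\le I(Y)$. $\square$

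### 4.3 The Uncolored Instance

Let $N$ be the least power of two with $N\ge n^4/\eta^2$, and let $H$ be a symmetric $N\times N$ Hadamard matrix. The CC instance $G_F$ has vertex set $V\times[N]$. The pair $(u,i),(v,j)$ is positive if $u=v$ or $uv\in F$. It is negative if $\varphi(uv)=\gamma$, and it has sign $H_{ij}$ if $uv\in R$.

**Lemma 4.5.** *The blow-up of a partition $P$ costs at most $N^2(h(P)+\eta)$ in $G_F$. Conversely, a clustering of $G_F$ of cost $N^2x$ yields a random partition $P$ with $\mathbb E\,h(P)\le x+\eta$.*

*Proof.* Fix $uv\in R$ and any clustering of $G_F$. Let $S_j$ and $T_j$ be the sets of copies of $u$ and $v$ in cluster $j$. The pairs between copies of $u$ and copies of $v$ cost
$$\tfrac12\big(N^2+\mathbf 1^\top H\mathbf 1\big)-\sum_j\mathbf 1_{S_j}^\top H\mathbf 1_{T_j}.$$
We have $\|H\|=\sqrt N$ and $\sum_j\sqrt{|S_j||T_j|}\le N$, so this is within $2N^{3/2}$ of $N^2/2$. The total deviation over $R$ is at most $n^2N^{3/2}\le\eta N^2$. This proves the first claim.

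For the second, choose one copy of each vertex independently and uniformly, and take the induced partition. Each pair outside $R$ then contributes, in expectation, its cost in $G_F$ divided by $N^2$. $\square$

### 4.4 The Decomposition Theorem

**Theorem 4.6 (Gap decomposition).** *For every $\varepsilon\in(0,1]$ and every $L$, an explicitly given cover $z$ can be rounded in expected polynomial time to a colored clustering of expected cost at most*
$$\big(\tfrac43+\varepsilon\big)\mathrm{LP}(z)+O(\varepsilon^{-6})\,I(Y).$$

*Proof.* Take $\tau=1/8$ and $F=\{e:y_e>1/8\}$. Giving $S\times[N]$ the weight $\sum_cz_{S,c}$ defines a cover of $G_F$. By the estimate in Lemma 4.5, its objective divided by $N^2$ is at most
$$\sum_{e\in F}(1-y_e)+\sum_{\varphi(uv)=\gamma}\sum_cY^c_{uv}+\tfrac12|R|+\eta .$$
Round it by Theorem 3.1 and apply Lemma 4.5. In the resulting bound on $\mathbb E\,h(P)+|R|/2$, each edge $e\in R$ is charged $\frac23+\frac12=\frac76\le\frac43(1-y_e)$. Therefore
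$$\mathbb E\,h(P)+\tfrac12|R|\le\tfrac43\mathrm{LP}(z)+3\eta .$$
Now apply Proposition 4.4 with $\eta=\varepsilon/9$, using $\mathrm{val}(Y)\le\mathrm{LP}(z)$ and $1\le\mathrm{LP}(z)$. $\square$

## 5 Color-Independent Rounding and the Staircase

The rounding above chooses the colors after the clusters. We now measure the cost of choosing them first.

**Definition 5.1 (Color-independent rounding).** A rounding is *color-independent* if it works in two stages. It first draws a map $\chi:V\to\mathcal L$ from a distribution that depends only on the table of marginals $(Y^c_{uu})_{u,c}$. It then returns a colored clustering in which each vertex $u$ is a singleton or lies in a cluster of color $\chi(u)$.

The first stage may correlate vertices arbitrarily. The second may inspect the whole instance and use unlimited time. The majority-color rule of [6, 7] is an example of a first stage.

**Definition 5.2 (Line instance).** Take a simple $s$-regular graph whose nodes, called *hubs*, have colors in $\mathcal L$. The vertices of the *line instance* are the edges of this graph. Two vertices that share a hub are joined by an edge of that hub's color, and all other pairs are labeled $\gamma$. The *star cover* gives weight $1/2$ to the set of vertices at each hub, in the color of that hub.

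Here $|E|=n(s-1)$, and the star cover has $\mathrm{LP}(z)=|E|/2$. Its sets are monochromatic cliques, so they contain no neutral edges. Call a vertex *pure* if its two hubs have the same color.

**Theorem 5.3 (Staircase).** *Fix $L\ge2$, $\delta>0$ and any color-independent rounding.*

1. *On some line instance with its star cover $z$, the expected cost is at least*
$$\Big(\frac43+\frac{L-1}{12L}-\delta\Big)\mathrm{LP}(z).$$
2. *On some line instance whose star cover $z$ is the average of two colored clusterings, each of cost $\mathrm{LP}(z)$, the expected cost is at least*
$$\Big(\frac{11L-7}{8L-4}-\delta\Big)\mathrm{LP}(z).$$

*In both cases $z$ is within a factor $1+\delta$ of the LP optimum.*

In part 2 the marginals come from integral solutions, so no stronger convex relaxation can exclude them.

| Colors $L$ | 1 (CC) | 2 | 3 | 6 | $\infty$ |
|---|---|---|---|---|---|
| Against the LP (part 1) | $4/3$ | $11/8$ | $25/18$ | $101/72$ | $17/12$ |
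| Against the optimum (part 2) | $1$ | $5/4$ | $13/10$ | $59/44$ | $11/8$ |

We prove the theorem in Section 6. Its first part is exact on this family.

**Proposition 5.4.** *There is a color-independent rounding whose ratio on every star cover is at most $\frac43+\frac{L-1}{12L}+O(1/s)$. Without the independence restriction, the ratio $4/3$ is attained.*

*Proof.* Order the colors at random, and let $\chi(u)$ be the first color in which $u$ has a positive marginal. Send each non-pure vertex to its hub of that color. Independently order the hubs at random, and send each pure vertex to its earlier hub.

Consider two vertices at a given hub. Both are sent there with probability

- $1/3$ if both are pure;
- $1/4$ if exactly one is pure;
- $1/2$ if neither is pure and their other hubs have the same color;
- $1/3$ if neither is pure and their other hubs have different colors.

Let $x_0$ be the fraction of pure vertices at the hub, and let $x_1,\dots,x_{L-1}$ be the fractions leading to each other color. Up to $O(1/s)$, the expected fraction of satisfied edges at the hub is
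$$\frac14+\frac{x_0^2+(1-x_0)^2}{12}+\frac16\sum_{j\ge1}x_j^2\ \ge\ \frac14+\frac1{12}\Big(x_0^2+\frac{L+1}{L-1}(1-x_0)^2\Big)\ \ge\ \frac14+\frac{L+1}{24L}.$$
The ratio is therefore at most $2\big(\frac34-\frac{L+1}{24L}\big)+O(1/s)$, as claimed.

If instead every vertex goes to its earlier hub, each edge is satisfied with probability $1/3$. This gives the ratio $4/3$. $\square$

## 6 Tight Instance Family

The *gain* of a colored set is its number of satisfied edges minus its number of $\gamma$-pairs. The cost of a colored clustering is $|E|$ minus the total gain of its clusters.

**Lemma 6.1.** *Let $K$ be a cluster of color $c$ in a line instance. One can assign some vertices of $K$, each to one of its own hubs of color $c$, so that the resulting loads $a_h$ satisfy*
$$\mathrm{gain}(K)\le\tfrac12\sum_ha_h^2+O(|K|s^{2/3}).$$

*Proof.* Let $k=|K|$. Each vertex meets fewer than $2s$ edges. If $k>4s$ or $k=1$, the gain is therefore at most zero and we assign nothing.

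Otherwise, call a hub *heavy* if more than $k^{2/3}$ vertices of $K$ meet it. There are at most $2k^{1/3}$ heavy hubs. The hub graph is simple, so at most $2k^{2/3}$ vertices join two heavy hubs. Deleting these vertices changes the gain by at most $2k^{5/3}$.

At most $k^{5/3}$ pairs meet at hubs that are not heavy. Each remaining vertex has at most one heavy hub, and we assign it there if that hub has color $c$. The total error is at most $3k^{5/3}=O(ks^{2/3})$. $\square$

Since $a_h\le s$, every colored set has gain at most $|K|(s/2+o(s))$. Hence every cover has objective at least $(1/2-o(1))|E|$, and the star cover is asymptotically optimal.

Now sum the lemma over the clusters of a colored clustering, and let $\ell_h$ be the total load of hub $h$. We obtain
$$\frac{\mathrm{cost}}{\mathrm{LP}(z)}\ \ge\ 2-\frac2{s^2}\,\mathop{\mathrm{avg}}_h\,\ell_h^2-o(1). \tag{3}$$

We also need a standard fact about tournaments. Suppose each pair from an $r$-element set divides at most one unit between its two members, giving totals $g_1,\dots,g_r$. The $j$ largest totals sum to at most $(r-1)+\dots+(r-j)$. By weak majorization, every increasing convex function $\psi$ on $[0,\infty)$ satisfies
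$$\sum_i\psi(g_i)\le\sum_{i=0}^{r-1}\psi(i). \tag{4}$$

*Proof of Theorem 5.3.* Let $M$ be a large multiple of $L+1$.

**Part 1.** Take $M$ hubs of each color, and join all pairs of hubs of the same color. Between any two color classes place a $d$-regular bipartite graph, where $d=M/(L+1)$. Then $s=M-1+(L-1)d=2Ld-1$.

All vertices that join colors $c$ and $c'$ have the same marginals. For each pair of colors, permute the names of these vertices uniformly at random. The table of marginals does not change, so $\chi$ is independent of the permutations.

Condition on $\chi$. Let $f_{cc'}$ be the fraction of these names that receive color $c$, and put $f_c=\sum_{c'\ne c}f_{cc'}$. Then $f_{cc'}+f_{c'c}\le1$. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ every hub of color $c$ meets at most $df_c+o(M)$ non-pure vertices colored $c$. Hence
$$\ell_h\le df_c+g_h+o(M),$$
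where $g_h$ is the load from pure vertices.

Apply (4) first to the values $g_h$ within each color, and then to the values $f_c$. This gives
$$\mathop{\mathrm{avg}}_h\ell_h^2\le\mathbb E\,(dX+X')^2+o(M^2),$$
where $X$ and $X'$ are independent and uniform on $\{0,\dots,L-1\}$ and $\{0,\dots,M-1\}$. The variable $dX+X'$ has mean $s/2$ and variance
$$\frac{d^2(L^2-1)+M^2-1}{12}=\Big(\frac{L+1}{24L}+o(1)\Big)s^2 .$$
By (3), the expected ratio is at least
$$\frac32-\frac{L+1}{12L}-o(1)=\frac43+\frac{L-1}{12L}-o(1).$$
Some fixed naming of the vertices attains at least this average.

**Part 2.** Take $M$ left hubs and $M$ right hubs of each color. Within each color, join every left hub to every right hub. For $c\ne c'$, join the left hubs of color $c$ to the right hubs of color $c'$ by a $d$-regular graph, where $d=3M/(L+1)\le M$. Then $s=M(4L-2)/(L+1)$. The left stars and the right stars form two colored clusterings of cost $|E|/2$, and the star cover is their average.

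Repeat the argument of Part 1. Within each color, the $2M$ pure loads lie in $[0,M]$ and sum to at most $M^2$. By convexity, we may now take $X'$ uniform on $\{0,M\}$. The mean of $dX+X'$ is again $s/2$, and its variance is
$$\frac{d^2(L^2-1)}{12}+\frac{M^2}4=\frac{L+1}{16L-8}\,s^2 .$$
By (3), the expected ratio is at least $\frac32-\frac{L+1}{8L-4}-o(1)=\frac{11L-7}{8L-4}-o(1)$. $\square$

## 7 Bypassing the Barrier: A Color-Coupled Reduction

Two things separate Proposition 4.4 from Theorem 1.2. We must find a vector solution with small interference. We must also ensure that $F$ contains almost all edges satisfied by the unknown clustering $\mathcal C^*$, because the black box competes with integral solutions.

### 7.1 Coupling the Colors

**Definition 7.1 (Color-coupled relaxation).** Let $\mathcal Q(U,Z)$ be the set of vector solutions $Y$ with $\mathrm{val}(Y)\le U$ for which there are nonnegative diagonal matrices $D^c$ satisfying $\sum_c\operatorname{tr}D^c\le Z$ and
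$$(A^c-A^{c'})\circ Y^c\ \sqsupseteq\ \beta\,(Y^c-D^c)\qquad\text{for all }c\ne c'. \tag{5}$$
Here $A^c=A^c_V$, and $\circ$ is the entrywise product.

This set is convex, and linear optimization over it is a semidefinite program of polynomial size. As is customary, we suppress the arbitrarily small numerical error in solving it.

**Lemma 7.2.** *If $\mathrm{cost}(\mathcal C^*)\le U$ and $\mathrm{def}_\beta(\mathcal C^*)\le Z$, then the vector solution of $\mathcal C^*$ lies in $\mathcal Q(U,Z)$. Every $Y\in\mathcal Q(U,Z)$ has $I(Y)\le Z$.*

*Proof.* For $\mathcal C^*$, the matrix $Y^c$ has an all-ones block for each cluster of color $c$ and is zero elsewhere. So (5) is Definition 1.1, block by block.

For the second claim, note that $Y^{c'}$ is both positive semidefinite and entrywise nonnegative. Taking the inner product of (5) with it gives
$$\sum_{u,v}(A^c_{uv}-A^{c'}_{uv})Y^c_{uv}Y^{c'}_{uv}\ \ge\ \beta\sum_{u,v}Y^c_{uv}Y^{c'}_{uv}-\beta\sum_uD^c_{uu}Y^{c'}_{uu}.$$
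The left side changes sign when $c$ and $c'$ are exchanged. Sum over all ordered pairs $c\ne c'$ and use $\sum_{c'}Y^{c'}_{uu}\le1$. The result is $0\ge\beta I(Y)-\beta Z$. $\square$

The bound holds on a convex set. We can therefore average many solutions, so as to cover many edges, while keeping the interference below $Z$.

### 7.2 The Algorithm

Put $\eta=\varepsilon/18$. Run Algorithm 1 for every integer $1\le U\le\binom n2$ and every power of two $1\le Z\le8n^2/\beta$ for which $\mathcal Q(U,Z)$ is nonempty. Return the cheapest result.

> **Algorithm 1 (Color-coupled reduction)**
>
> 1. Find any $Y_1\in\mathcal Q(U,Z)$. Let $F$ be the set of edges with $y_e\ge\eta/4$ in $Y_1$.
> 2. Maximize $\sum_{e\in E\setminus F}y_e$ over $\mathcal Q(U,Z)$. If the maximum exceeds $\eta U$, record the maximizer as the next $Y_j$, add its edges with $y_e\ge\eta/4$ to $F$, and repeat this step.
> 3. Let $Y$ be the average of $Y_1,\dots,Y_T$.
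> 4. Run the CC algorithm on $G_F$, and obtain a partition $P$ by Lemma 4.5.
> 5. Restore the colors by Proposition 4.4.

The next lemma shows that the range of $Z$ is large enough.

**Lemma 7.3.** *If $b$ pairs inside clusters of $\mathcal C^*$ do not have the color of their cluster, then $n\le\mathrm{def}_\beta(\mathcal C^*)\le(n+4b)/\beta$.*

*Proof.* The diagonal entries in Definition 1.1 force $D_{uu}\ge1$, which gives the lower bound.

For the upper bound, write $A^c_K-A^{c'}_K=J-\mathrm{Id}-W$. The matrix $W$ has entries in $\{1,2\}$ on the wrong pairs and zeros elsewhere. If $u$ lies in $b_u$ wrong pairs, take $D_{uu}=(1+2b_u)/\beta$. Then
$$A^c_K-A^{c'}_K-\beta(J-D)=(1-\beta)J+\big(\mathrm{diag}(2b_u)-W\big).$$
The last term is diagonally dominant with nonnegative diagonal, so the sum is positive semidefinite. $\square$

*Proof of Theorem 1.2.* Consider the run with $U=\mathrm{cost}(\mathcal C^*)\ge1$ and $\mathrm{def}_\beta(\mathcal C^*)\le Z<2\,\mathrm{def}_\beta(\mathcal C^*)$. It takes place, by Lemmas 7.2 and 7.3.

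**Step 2 ends quickly.** After Step 1 we have $|E\setminus F|\le U/(1-\eta/4)\le2U$. In each later recorded solution, the edges outside $F$ with $y_e<\eta/4$ contribute at most $\eta U/2$ to the objective. So more than $\eta U/2$ edges are added to $F$ each time. Hence $T\le1+4/\eta\le5/\eta$. This holds in every run, which gives the running time.

**The average is suitable.** Each edge of $F$ has value at least $\eta/4$ in some $Y_j$. Each edge of $R$ has value below $\eta/4$ in all of them. Thus (1) holds for $Y$ with $\tau=\eta^2/20$, and $\Lambda=O(\eta^{-26})$. By convexity $Y\in\mathcal Q(U,Z)$, so $\mathrm{val}(Y)\le U$ and $I(Y)\le Z$.

**The uncolored instance has a cheap solution.** The vector solution of $\mathcal C^*$ is feasible in the last maximization. Hence $\mathcal C^*$ satisfies at most $\eta U$ edges of $R$. Let $P^*$ be its underlying partition. The quantity $h(P^*)+|R|/2$ counts the cut $F$-edges, the internal $\gamma$-pairs, and the edges of $R$. All but at most $\eta U$ of these are errors of $\mathcal C^*$, so
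$$h(P^*)+\tfrac12|R|\le(1+\eta)U .$$

**The final cost.** By Lemma 4.5, $\mathbb E\,h(P)\le\alpha\,(h(P^*)+\eta)+\eta$. Since $1\le\alpha\le3$,
$$\mathbb E\,h(P)+\tfrac12|R|\le\alpha(1+\eta)U+4\eta .$$
Proposition 4.4 bounds the expected cost by
$$\alpha(1+\eta)^2U+8\eta+\eta U+\Lambda Z\ \le\ (\alpha+18\eta)\,U+2\Lambda\,\mathrm{def}_\beta(\mathcal C^*).\qquad\square$$

On the instances of Theorem 5.3(2), the left stars have $\mathrm{def}_1=n$ and cost $n(s-1)/2$. With Theorem 3.1(2), small $\varepsilon$ and large $s$, the reduction therefore has ratio below $4/3$ there. For $L\ge6$, no color-independent rounding of the star cover does, even with an exact solver for each class.

## 8 Application: Noisy Clusters in an Adversarial Graph

Fix a colored clustering $\mathcal C^*$, unknown to the algorithm. Each pair inside a cluster draws its label independently, from its own distribution. We assume only that a pair in a cluster of color $c$ satisfies
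$$\Pr[\varphi(uv)=c]\ge\Pr[\varphi(uv)=c']+\beta\qquad\text{for every color }c'\ne c .$$
An adversary sees the outcome and then labels all pairs between clusters.

**Corollary 8.1.** *In this model, for fixed $\varepsilon,\beta\in(0,1]$, an $\alpha$-approximation for CC with $\alpha\le3$ yields a colored clustering $\mathcal C$ with*
$$\mathbb E\,\mathrm{cost}(\mathcal C)\le(\alpha+\varepsilon)\,\mathbb E\,\mathrm{cost}(\mathcal C^*)+O(n\log(nL)).$$
*In particular, a leading factor below $4/3$ is attained in expected polynomial time.*

*Proof.* Let $p_{uv}$ be the probability that an internal pair does not receive the color of its cluster, and let $r_u=\sum_vp_{uv}$. Then $\sum_ur_u\le2\,\mathbb E\,\mathrm{cost}(\mathcal C^*)$. Put $\lambda=\ln(nL)$. For $\rho\in(0,1)$, let $\Delta$ be the diagonal matrix with $\Delta_{uu}=\rho r_u+40\lambda/\rho$.

Fix a color $c'$. Let $X$ be the block-diagonal matrix that equals $A^c_K-A^{c'}_K$ minus its expectation on each cluster $K$ of a color $c\ne c'$, and is zero elsewhere. Its entries above the diagonal are independent, with absolute value at most $2$ and variance at most $4p_{uv}$.

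Thus $\Delta^{-1/2}X\Delta^{-1/2}$ is a sum of independent, centered, symmetric matrices. Each has norm at most $B=1/(20\lambda)$, and the norm of the sum of their variances is
$$\sigma^2\le\max_u\sum_v\frac{4p_{uv}}{\Delta_{uu}\Delta_{vv}}\le\frac1{10\lambda}.$$
By the matrix Bernstein inequality [15], such a sum has norm at least $1$ with probability at most
$$2n\exp\Big(-\frac1{2\sigma^2+2B/3}\Big)\le2n\,e^{-4\lambda}.$$
So with probability at least $1-2(nL)^{-3}$, we have $X\succeq-\Delta$ for every $c'$.

The expectation of $A^c_K-A^{c'}_K$ is entrywise at least $\beta(J-\mathrm{Id})$. On the event above, $D=\mathrm{Id}+\Delta/\beta$ therefore satisfies Definition 1.1, and
$$\mathrm{def}_\beta(\mathcal C^*)\le n+\frac{2\rho}\beta\,\mathbb E\,\mathrm{cost}(\mathcal C^*)+\frac{40\,n\lambda}{\rho\beta}.$$
Apply Theorem 1.2 with accuracy $\varepsilon/2$, and take $\rho$ to be a small constant multiple of $\beta\varepsilon^{27}$. Every clustering costs at most $n^2$, so the failure event contributes $O(1)$. $\square$

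## 9 Discussion and Open Problems

Our results separate three effects. Fixing the colors in advance has a price that grows with $L$, even when the fractional solution has no neutral edges. Neutral edges scattered through large clusters do not change the leading factor. Any excess of the chromatic cluster LP gap over $4/3$ must come from interference.

We have not shown that CC and CCC have the same worst-case approximability. Two kinds of instances escape Theorem 1.2. In the first, the optimum costs only $O(n)$. In the second, optimal clusters contain large parts in which their own color fails to dominate in the sense of Definition 1.1. It remains open whether the defect term can be removed from Theorem 1.2, and whether the interference term can be removed from Theorem 4.6. We also do not know whether the staircase of Theorem 5.3 is the exact price of color-independence beyond line instances.
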